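# Optimal Design Measures for Binary Design Points under Asymmetric Errors: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**: Bose and Mukerjee (2015) found the exact ranges of a skewness parameter over which three classical spring balance design measures remain *D*- or *A*-optimal under second-order least squares estimation. We give a short proof of their result, necessity included, which needs no equivalence theorem. It rests mainly on two observations. The determinant of the information matrix is affine in the skewness parameter, and from a certain value of this parameter onwards the optimal information matrix is a multiple of the identity. The proof also gives explicit optimal design measures beyond this value, where they had been computed numerically.

## 1. Introduction

When the errors in a regression model are skewed, second-order least squares (SLS) estimation can improve on ordinary least squares (OLS); see Wang and Leblanc (2008). Gao and Zhou (2014) introduced the corresponding design criteria, which involve the error distribution through one parameter $t\in[0,1)$. For binary design points, the OLS case $t=0$ was solved by Cheng (1987) and Huda and Mukerjee (1988), and Drnovšek (2013) gave a short proof of Cheng's *A*-optimality bound for square design matrices. Bose and Mukerjee (2015, Theorems 2 and 3) determined exactly how far $t$ can grow before the OLS solutions cease to be optimal. Later work on SLS designs includes Yin and Zhou (2017), Huda and Mukerjee (2018) and Yeh and Zhou (2021), but we know of no other proof of these two theorems.

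The original proof first derives an equivalence theorem for an information matrix that is nonlinear in the design measure. It then inverts three information matrices and analyses four sensitivity functions, by lengthy algebra of which only the outcome is displayed. Here we compare design measures directly. Section 2 shows that *D*-optimality over an interval of $t$ need only be checked at its ends. In Section 3, the upper end turns out to be the point where the candidate's information matrix becomes a multiple of the identity, and both ends are settled by the arithmetic-geometric mean inequality. *A*-optimality then follows from *D*-optimality when the number of parameters is odd, and from the slope of one convex function of a real variable when it is even.

No earlier result of design theory is assumed, not even the case $t=0$. All proofs are in the appendix.

## 2. Approximate theory

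Let an observation at a point $x$ of a finite design space $\Omega\subset\mathbb R^q$ have expectation $x^T\theta$. We treat a design measure $p$ as the distribution of a random point $x=(x_1,\dots,x_q)^T$ of $\Omega$, and write $E$ for expectation under $p$. The SLS information matrix of Gao and Zhou (2014) is the nonnegative definite matrix

$$H_t(p)=G(p)-t\,g(p)g(p)^T,\qquad\text{where } G(p)=E(xx^T),\quad g(p)=E(x).\tag{1}$$

Here $t=\mu_3^2/\{\mu_2(\mu_4-\mu_2^2)\}\in[0,1)$, the $\mu_j$ being the central moments of the errors.

A design measure is *D*-optimal if it maximizes $\det H_t(p)$. It is *A*-optimal if it minimizes $\operatorname{tr}H_t(p)^{-1}$, which is read as $\infty$ for a singular matrix. Equivalently, the two criteria maximize the geometric and the harmonic mean of the eigenvalues of $H_t(p)$.

**Lemma 1**. *A design measure which is D-optimal at two values of $t$ is D-optimal at every value between them.*

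This comes from the standard behaviour of a determinant under a rank-one change; cf. Gao and Zhou (2014).

## 3. Binary design points

From now on $\Omega=\{0,1\}^q\setminus\{0\}$, with $q\ge2$. Let $I$ be the identity matrix, $1_q$ the vector of ones and $J=1_q1_q^T$. Write $K=1_q^Tx=x^Tx$ for the number of ones in $x$, and $\Omega_j$ for the set of points with $K=j$. Call $p$ *symmetric* if it is invariant under permutations of the coordinates. For any $p$, define $a$ and $b$ by

$$qa=E(K^2)-t(EK)^2,\qquad q(q-1)b=E\{K(q-K)\}.\tag{2}$$

**Lemma 2**. (a) *If $p$ is symmetric, then $H_t(p)$ has eigenvalue $a$ on $1_q$ and eigenvalue $b$ on the orthogonal complement of $1_q$.*

(b) *For any $p$, the symmetric measure with the same distribution of $K$ is at least as good as $p$ under both criteria.*

Reduction to symmetric measures is a familiar device; see Pukelsheim (1993) and, for two-level points, Freise, Holling and Schwabe (2018). We need it only for the *A*-criterion.

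### 3.1 Analytical results

Let $q=2m$ or $2m+1$. The design measures of interest are the following.

(i) For $q=2m$, $p_{\rm ev1}$ is uniform on $\Omega_m\cup\Omega_{m+1}$ and $p_{\rm ev2}$ is uniform on $\Omega_m$.

(ii) For $q=2m+1$, $p_{\rm odd}$ is uniform on $\Omega_{m+1}$.

Let $p^*$ stand for $p_{\rm ev1}$ when $q$ is even and for $p_{\rm odd}$ when $q$ is odd, and put

$$\tau=\frac{2m+1}{2m+2}.$$

Thus $\tau=(q+1)/(q+2)$ for even $q$ and $\tau=q/(q+1)$ for odd $q$. These are the thresholds $t_1(q)$ and $t_0(q)$ of Bose and Mukerjee.

**Lemma 3**. *Let $q\ge3$.*

(a) *For every $t$, $H_t(p^*)=\{I+(1-t/\tau)J\}/(4\tau)$.*

(b) *For $\tau\le t<1$, and under either criterion, a design measure $p$ is optimal if and only if $H_t(p)=I/(4t)$. One such measure is*

$$\lambda p^*+(1-\lambda)p^\circ,\qquad \lambda=(2m+1)(1-t)/t,\tag{3}$$

*where $p^\circ$ is uniform on the points with an odd number of ones.*

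Part (b) applies the classical principle that a multiple of the identity with maximal trace is optimal (Kiefer, 1975). Freise, Holling and Schwabe (2018) meet a similar regime under OLS estimation on a restricted design region. We can now state the main result.

**Theorem 1** (Bose and Mukerjee, 2015, Theorems 2 and 3). *Let $q\ge3$ and $0\le t<1$.*

(a) *The measure $p^*$ is D-optimal if and only if $t\le\tau$.*

(b) *For odd $q$, $p_{\rm odd}$ is A-optimal if and only if $t\le\tau$.*

(c) *For even $q$, $p_{\rm ev2}$ is A-optimal if and only if*

$$t\le t_2(q)=1-\frac{q+\{q^2+4(q-1)^2\}^{1/2}}{2(q-1)^2}.$$

### 3.2 Comparison with algorithmic results

For $t>\tau$, Bose and Mukerjee computed optimal measures by multiplicative algorithms. Formula (3) gives optimal measures in closed form, and Lemma 3(b) explains why the same measures are *D*- and *A*-optimal in their Table 4. For example, with $q=3$ and $t=0.8$, (3) puts mass $1/4$ on each point of $\Omega_2$ and $1/16$ on each other point, as in that table.

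Lemma 3 also shows that the *D*-efficiency of $p^*$ for $t\ge\tau$ is

$$(t/\tau)\{1+q(1-t/\tau)\}^{1/q}.$$

At $t=0.9$ this gives their values 0.9807 for $q=4$ and 0.9751 for $q=5$.

### 3.3 The case of two parameters

The remaining theorem of Bose and Mukerjee concerns $q=2$. It is not needed for Theorem 1, but the same tools prove it quickly.

**Theorem 2** (Bose and Mukerjee, 2015, Theorem 1). *Let $q=2$ and $0\le t<1$, and list the masses at $(1,0)^T,(0,1)^T,(1,1)^T$ as $(p_1,p_2,p_3)$.*

(a) *The measure $(1/3,1/3,1/3)$ is D-optimal.*

(b) *The polynomial $u_t(\xi)=1-2t\xi-(3-2t)\xi^2+4t\xi^3-2t^2\xi^4$ has exactly one root $\xi_t$ in $[1/2,1)$, and the measure $(1-\xi_t,\,1-\xi_t,\,2\xi_t-1)$ is A-optimal.*

## Appendix: Proofs

***Proof of Lemma 1.*** In an orthonormal basis with $g(p)$ along the first vector, $t$ occurs in only one entry of $H_t(p)$. So $\det H_t(p)$ is affine in $t$, and so is the difference of the determinants for any two design measures. If this difference is nonnegative at two points, it is nonnegative between them. □

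***Proof of Lemma 2.*** Write $H=H_t(p)$ and $g=g(p)$. By (1) and (2), $1_q^TH1_q=qa$ and $\operatorname{tr}H=EK-tg^Tg$. Hence

$$q(\operatorname{tr}H-a)=E\{K(q-K)\}-t\{qg^Tg-(1_q^Tg)^2\}\le q(q-1)b,$$

by the Cauchy-Schwarz inequality. If $p$ is symmetric, then $g$ is a multiple of $1_q$, so equality holds, and $H$ is a linear combination of $I$ and $J$. This gives (a).

For (b), we may suppose $H$ nonsingular. Express it in an orthonormal basis beginning with $q^{-1/2}1_q$. Its diagonal entries then satisfy $h_1=a$ and $h_2+\dots+h_q\le(q-1)b$. A positive definite matrix satisfies $\det H\le\prod h_i$ (Hadamard's inequality) and $(H^{-1})_{ii}\ge1/h_i$. Comparing the geometric and harmonic means of $h_2,\dots,h_q$ with their arithmetic mean, we get

$$\det H\le ab^{q-1},\qquad \operatorname{tr}H^{-1}\ge \frac1a+\frac{q-1}b.$$

By (a), the symmetric measure with the same distribution of $K$ attains both bounds. □

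***Proof of Lemma 3.*** (a) Under $p_{\rm odd}$, for $i\ne j$,

$$E(x_i)=\frac{m+1}{2m+1}=\frac1{2\tau},\qquad E(x_ix_j)=\frac{m+1}{2m+1}\cdot\frac m{2m}=\frac1{4\tau}.$$

Deleting the last coordinate maps the support of $p_{\rm odd}$ bijectively onto that of $p_{\rm ev1}$, so $p_{\rm ev1}$ has the same moments. As $x_i^2=x_i$, in both cases

$$g(p^*)=1_q/(2\tau),\qquad G(p^*)=(I+J)/(4\tau),\tag{A.1}$$

and (a) follows from (1).

(b) For any $p$, the $i$th diagonal entry of $H_t(p)$ is $g_i-tg_i^2\le1/(4t)$, where $g_i=E(x_i)$. So the arithmetic mean of the eigenvalues is at most $1/(4t)$. The same bound therefore holds for their geometric and harmonic means, and either attains it if and only if $H_t(p)=I/(4t)$.

It remains to show that (3) has this information matrix. Since $q\ge3$, any two coordinates are independent and uniform on $\{0,1\}$ under $p^\circ$. Thus $p^\circ$ satisfies (A.1) with $1$ in place of $\tau$. The weight in (3) satisfies $0<\lambda\le1$ and $\lambda/\tau+(1-\lambda)=1/t$, so the mixture satisfies (A.1) with $t$ in place of $\tau$. Its information matrix is $(I+J)/(4t)-J/(4t)=I/(4t)$. □

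***Proof of Theorem 1.*** By Lemma 3, $p^*$ is optimal under both criteria at $t=\tau$, and under neither for $t>\tau$. Only sufficiency remains to be proved in (a) and (b).

(a) By Lemma 1, it is enough to treat $t=0$, where the classical trace argument applies (cf. Kiefer and Wolfowitz, 1960; Cheng, 1987). The matrix $M(p)=(I+J)^{-1}G(p)$ has nonnegative eigenvalues. Since $(I+J)^{-1}=I-J/(q+1)$,

$$\operatorname{tr}M(p)=E\{K(q+1-K)\}/(q+1).$$

This trace is maximized by $p^*$, under which $K$ is always an integer nearest to $(q+1)/2$. By (A.1), $M(p^*)$ is a multiple of $I$. Hence

$$\det M(p)\le\{\operatorname{tr}M(p)/q\}^q\le\{\operatorname{tr}M(p^*)/q\}^q=\det M(p^*),$$

that is, $\det G(p)\le\det G(p^*)$.

(b) Let $t\le\tau$. By Lemma 2, we need only compare $p^*=p_{\rm odd}$ with a symmetric $p$ having $a,b>0$. Let $a_*,b_*$ be the values of $a,b$ for $p^*$. Then

- $a_*\ge b_*>0$, by Lemma 3(a);
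- $b\le b_*$, by (2), since $m+1$ maximizes $j(q-j)$ over integers $j$;
- $ab^{q-1}\le a_*b_*^{q-1}$, by part (a).

The last fact and the arithmetic-geometric mean inequality give $a_*/a+(q-1)b_*/b\ge q$. Therefore

$$
\begin{aligned}
a_*\operatorname{tr}H_t(p)^{-1}&=\Big\{\frac{a_*}a+(q-1)\frac{b_*}b\Big\}+(q-1)\frac{a_*-b_*}b\\
&\ge q+(q-1)\frac{a_*-b_*}{b_*}=a_*\operatorname{tr}H_t(p^*)^{-1}.
\end{aligned}
$$

(c) Again it is enough to consider symmetric $p$ with $a,b>0$. Put $s=1-t$, $e=E(K-m)$ and $w=E\{(K-m)^2\}$. As $q=2m$, (2) becomes

$$qa=sm^2+qse+w-te^2,\qquad q(q-1)b=m^2-w.\tag{A.2}$$

Since $K-m$ is an integer, $e\le w$. Replacing $qse$ by $qsw$ and dropping $-te^2$, we obtain

$$\frac1q\operatorname{tr}H_t(p)^{-1}\ \ge\ F(w):=\frac1{sm^2+(qs+1)w}+\frac{(q-1)^2}{m^2-w}.\tag{A.3}$$

For $p_{\rm ev2}$ we have $e=w=0$, and the left side equals $F(0)$. The function $F$ is convex on $[0,m^2)$, so $p_{\rm ev2}$ is *A*-optimal if $F'(0)\ge0$.

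Suppose instead that $F'(0)<0$. The symmetric measure with total mass $1-\varepsilon$ on $\Omega_m$ and $\varepsilon$ on $\Omega_{m+1}$ has $e=w=\varepsilon$. For this measure only the term $-t\varepsilon^2$ was lost in passing from (A.2) to (A.3). The left side of (A.3) is thus $F(\varepsilon)+O(\varepsilon^2)$, which is less than $F(0)$ for small $\varepsilon>0$.

Hence $p_{\rm ev2}$ is *A*-optimal if and only if

$$m^4s^2F'(0)=(q-1)^2s^2-qs-1\ge0.$$

This quadratic in $s$ has one negative root and the positive root $1-t_2(q)$. As $s>0$, the condition is $t\le t_2(q)$. □

***Proof of Theorem 2.*** (a) The determinant of (1) is affine in $t$. Evaluating it at $t=0$ and $t=1$ gives

$$\det H_t(p)=(1-t)(p_1p_2+p_1p_3+p_2p_3)+t\,p_1p_2p_3.$$

Equal masses maximize both terms.

(b) The symmetric measures with nonsingular information matrix are $(1-\xi,1-\xi,2\xi-1)$, $1/2\le\xi<1$. By (2), they have $a=3\xi-1-2t\xi^2$ and $b=1-\xi$. By Lemma 2, we must minimize $f(\xi)=1/a+1/b$. As $a$ is positive and concave, $f$ is strictly convex, and

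$$f'(\xi)=\frac1{b^2}-\frac{3-4t\xi}{a^2}=-\frac{2u_t(\xi)}{a^2b^2}.$$

Now $f'(1/2)=4-4(3-2t)/(1-t)^2<0$, and $f(\xi)\to\infty$ as $\xi\to1$. So $f'$ has exactly one zero in $[1/2,1)$, and this zero minimizes $f$. □
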